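\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Finv}{\mathcal{F}_{\mathrm{inv}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ci}{\mathrel{\perp\mspace{-10mu}\perp}}

\title{Mixtures of Invariant Predictors:\\
A Short Proof of Generalization with Independent Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an instrumental variable model, a predictor is called invariant if its
residual is independent of the instruments. Saengkyongam, Henckel, Pfister and
Peters (2022) showed that minimizing a convex loss over the invariant predictors
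is worst-case optimal under interventions on the instruments, provided that one
of the interventions partially removes the confounding. We give a short proof
based on one identity: under that intervention, the risk of any predictor is an
average of training risks of invariant predictors. The identity follows from the
quantile transform and Fubini's theorem. Our proof covers the full statement and
shows that three of its assumptions are unnecessary, namely convexity of the
loss, a dominating product measure and equality of supports. It also avoids a
square-integrability claim in the original proof that does not hold in general.
\end{abstract}

\section{Introduction}

When covariates $X$ and a response $Y$ share hidden causes, the predictor that
is best on the training distribution can do badly after a shift in an exogenous
variable $Z$. One protection is to allow only functions $f$ whose residual
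$Y-f(X)$ is independent of $Z$, and to pick the most predictive among them. This
is the population target of the estimator HSIC-X-pen of \citet{SHPP}. Their main
guarantee (Theorem~4.2 there) says that, for a rich enough set of shifts, the
restriction costs nothing in worst-case risk, whether or not the causal function
is identifiable.

The task in proving this is to turn an arbitrary predictor into an invariant one
that is no worse. \citet{SHPP} do so by averaging its deviation from the causal
function over the covariates affected by $Z$. One then has to compare the two
risks, which is where convexity enters, and to show that the average still
belongs to the function class, which can fail.

In this note, we write the risk itself as an average. Take the deviation of a
predictor from the causal function, and consider its quantiles given the
unaffected covariates and $Z=z$. For fixed $z$ and a fixed quantile level,
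adding such a quantile to the causal function gives a residual independent of
$Z$. Under the distinguished intervention, the risk of the original predictor is
exactly a mixture of the risks of these new ones, so it cannot lie below all of
them. The same mixture, applied to second moments, shows that almost all of them
belong to the function class.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:gen} states the
results and compares the two arguments. The proofs are in
Appendix~\ref{app:proofs} and use no result of \citet{SHPP}.

\subsection{Further Related Work}

The theorem is due to \citet{SHPP}, and so is the plan of comparing, under one
intervention, with predictors of the form ``causal function plus a function of
the unaffected covariates''. Confounding-removing interventions go back to
\citet[Proposition~3.1]{Christiansen}. Among later works, \citet{Gnecco} prove
worst-case optimality for the squared loss when $Z$ acts linearly on $X$, and
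\citet{Holovchak} prove invariance of mean and quantile predictors derived from
a generative model. We know of no other proof of the theorem considered here.

Our tools are classical. Representing a randomized decision rule as a mixture of
deterministic rules is an idea of \citet{WW}, and the quantile construction is
the standard way to do it \citep[see][Lemma~3.22]{Kallenberg}. That a decision
maker may ignore irrelevant information, whatever the loss, is a principle of
\citet{Blackwell}. In invariant prediction, the closest argument we know is that
of \citet[Proposition~15]{Kuehne}, who build on \citet[Theorem~4]{Rojas}. They
choose a test distribution under which the discarded covariates are independent
of the other variables, fix their values and apply Tonelli's theorem. Here the
independence is only conditional, and the function class is defined by a
different distribution from the one defining the risk. What we add is to make
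the instrument part of the mixing variable. One family of quantiles then serves
both distributions.

\section{Model and Interventions}\label{sec:model}

We work with the structural causal model of \citet{SHPP},
\begin{equation*}
Z\coloneqq\epsilon_Z,\qquad
U\coloneqq\epsilon_U,\qquad
X\coloneqq g^0(Z,U,\epsilon_X),\qquad
Y\coloneqq f^0(X)+h^0(U,\epsilon_Y).
\end{equation*}
The four noise variables are jointly independent, $Z\in\R^r$, $X\in\R^d$ and
$Y\in\R$ are observed, and $U$ is hidden. All functions are measurable. We write
$\P$ for the training distribution and set
\begin{equation*}
\F\coloneqq\{f:\R^d\to\R\mid \E[f(X)^2]<\infty\},\qquad
\Finv\coloneqq\{f\in\F\mid Y-f(X)\ci Z\text{ under }\P\}.
\end{equation*}
As in the original model, the causal function $f^0$ belongs to $\F$. Let
$S\subseteq\{1,\dots,d\}$ index the coordinates of $X$ that descend from $Z$,
and abbreviate
\begin{equation*}
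W\coloneqq X^{S^c},\qquad N\coloneqq h^0(U,\epsilon_Y),
\end{equation*}
with $W$ constant if $S^c$ is empty. Thus $(W,N)$ is a function of
$(\epsilon_U,\epsilon_X,\epsilon_Y)$ alone.

An \emph{intervention} $i$ on $Z$ replaces the law of $\epsilon_Z$ and changes
nothing else. We view all variables as functions of the noise, so that the
intervened distribution $\P_i$ and $\P$ are product measures differing in one
factor. In particular,
\begin{equation}\label{eq:exo}
(W,N)\text{ is independent of $Z$ and has the same law under $\P$ and under
every $\P_i$.}
\end{equation}
We call $i$ \emph{dominated} if $\P_i^Z\ll\P^Z$. In that case, with
$\rho_i\coloneqq d\P_i^Z/d\P^Z$,
\begin{equation}\label{eq:weight}
d\P_i=\rho_i(Z)\,d\P,
\end{equation}
so this is the same as the condition $\P_i\ll\P$ of \citet{SHPP}.

For a loss $\ell:\R\to\R$, the risks are $R(f)\coloneqq\E[\ell(Y-f(X))]$ and
$R_i(f)\coloneqq\E_i[\ell(Y-f(X))]$. The risks appearing in a statement are
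understood to exist in $[-\infty,\infty]$, which is automatic if $\ell$ is
bounded below. They need not be finite.

\section{Distribution Generalization}\label{sec:gen}

We start with the invariance property \citep[Theorem~4.1]{SHPP}, which follows
in one line from~\eqref{eq:weight}.

\begin{theorem}[Invariance]\label{thm:inv}
If $f\in\Finv$ and $i$ is a dominated intervention on $Z$, then $Y-f(X)$ has the
same law under $\P_i$ and $\P$. Hence $R_i(f)=R(f)$ for every loss.
\end{theorem}

The main result says that one suitable intervention makes the invariant
predictors as good as all others in the worst case.

\begin{theorem}[Worst-case optimality]\label{thm:main}
Let $\ell:\R\to\R$ be measurable and let $\I$ be a set of dominated
interventions on $Z$. Suppose that $X^S\ci U\mid X^{S^c}$ under $\P_{i_*}$ for
some $i_*\in\I$. Then
\begin{equation}\label{eq:main}
\inf_{f\in\Finv}R(f)=\inf_{f\in\F}\,\sup_{i\in\I}R_i(f).
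\end{equation}
\end{theorem}

Theorem~4.2 of \citet{SHPP} is the special case in which, in addition, $\ell$ is
convex, $\P$ has a density with respect to a product measure, and $X$ has the
same support under $\P_{i_*}$ and $\P$.

From now on we write $\P_*$, $\E_*$ and $R_*$ for the objects belonging to
$i_*$. Given $f\in\F$, let $q(w,z,t)$ be the $t$-quantile of $f(X)-f^0(X)$ given
$(W,Z)=(w,z)$, and put $f_{z,t}(x)\coloneqq f^0(x)+q(x^{S^c},z,t)$. The proof in
Appendix~\ref{app:main} consists of checking that almost every $f_{z,t}$ lies in
$\Finv$ and that
\begin{equation}\label{eq:mixture}
R_*(f)=\int\!\!\int_0^1R(f_{z,t})\,dt\,\P_*^Z(dz).
\end{equation}

\subsection{Comparison with the Averaging Argument}

The original proof picks a near-optimal $\psi\in\F$ and replaces it by
\begin{equation}\label{eq:average}
x\mapsto f^0(x)+\E_*\big[\psi(X)-f^0(X)\mid W=x^{S^c}\big].
\end{equation}
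It factorizes a joint density, applies Jensen's inequality, uses the support
condition to return to $\P$, and compares the optimal values through a second
near-optimizer. None of these steps occurs in our proof.

Some of them could also be removed from the original by working with conditional
expectations. For the squared loss and $\E[N^2]<\infty$, this leaves a short
and correct projection argument. It does not prove the theorem as stated,
however. The function~\eqref{eq:average} must belong to $\F$. The original proof
asserts this, but $\psi$ is square-integrable under $\P$ while the average is
taken under $\P_*$.

\begin{proposition}[Averaging can leave the function class]\label{prop:example}
There is a model satisfying all assumptions of \citet[Theorem~4.2]{SHPP}, with
$\ell=|\cdot|$, in which there are $\psi\in\F$ with worst-case risk arbitrarily
close to optimal for which~\eqref{eq:average} does not belong to $\F$.
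\end{proposition}

At full generality, averaging therefore needs a further argument, such as a
truncation and a passage to the limit. The mixture~\eqref{eq:mixture} needs
none, because it preserves the law of $f(X)-f^0(X)$ under both $\P$ and $\P_*$.

\section{Conclusion and Future Work}

Under a partially confounding-removing intervention, every predictor has the
same risk as a randomly chosen invariant predictor, and the random choice does
not depend on the loss. Worst-case optimality follows at once. Like the original
theorem, this is a population statement about all square-integrable functions.
It would be useful to know which smaller classes are closed, exactly or
approximately, under $f\mapsto f_{z,t}$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:inv}}

\begin{proof}
Let $B\subseteq\R$ be a Borel set. By~\eqref{eq:weight}, independence and
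$\E[\rho_i(Z)]=1$,
\begin{equation*}
\P_i(Y-f(X)\in B)=\E\big[\rho_i(Z)\,\mathbf 1_B(Y-f(X))\big]=\P(Y-f(X)\in B).
\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $m$ be the left-hand side of~\eqref{eq:main}. By Theorem~\ref{thm:inv}, the
right-hand side is at most $m$. It remains to show that $R_*(f)\ge m$ for every
$f\in\F$. Fix $f$ and put $D\coloneqq f(X)-f^0(X)$, so that $Y-f(X)=N-D$ and
$\E[D^2]<\infty$.

\medskip\noindent
\textbf{Step (1): Resample $D$.}
Let $G(\cdot\mid w,z)$ be a conditional distribution function of $D$ given
$(W,Z)=(w,z)$ under $\P$, and let
$q(w,z,t)\coloneqq\inf\{a\in\R\mid G(a\mid w,z)\ge t\}$ for $t\in(0,1)$. Add a
further independent noise variable $T$, uniform on $(0,1)$, and set
$D'\coloneqq q(W,Z,T)$. Since $q(w,z,t)\le a$ if and only if
$t\le G(a\mid w,z)$, the function $q$ is measurable and $(W,Z,D')$ has the same
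law as $(W,Z,D)$ under $\P$. By~\eqref{eq:weight}, these laws also agree under
$\P_*$.

Under $\P_*$, each of $D$ and $D'$ is conditionally independent of $N$ given
$W$. For $D$, this holds because $X\ci U\mid W$ and $\epsilon_Y\ci(X,U)$ give
$X\ci(U,\epsilon_Y)\mid W$. For $D'$, it holds because $(Z,T)\ci(W,N)$. As
$(W,D)$ and $(W,D')$ have the same law under $\P_*$, so do $(N,D)$ and $(N,D')$.

\medskip\noindent
\textbf{Step (2): Fix the value of $(Z,T)$.}
The predictor $f_{z,t}(x)\coloneqq f^0(x)+q(x^{S^c},z,t)$ has residual
$N-q(W,z,t)$, which is independent of $Z$ by~\eqref{eq:exo}. Moreover,
\eqref{eq:exo}, Fubini's theorem\footnote{If $\ell$ takes both signs, apply it
to the positive and negative parts separately. One of the two integrals is
finite, since $R_*(f)$ exists.} and Step~(1) give
\begin{align}
\int\!\!\int_0^1\E\big[q(W,z,t)^2\big]\,dt\,\P^Z(dz)
  &=\E\big[(D')^2\big]=\E[D^2]<\infty,\label{eq:moment}\\
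\int\!\!\int_0^1R(f_{z,t})\,dt\,\P_*^Z(dz)
  &=\E_*[\ell(N-D')]=\E_*[\ell(N-D)]=R_*(f).\label{eq:risk}
\end{align}
By~\eqref{eq:moment}, $f_{z,t}\in\Finv$ for almost every $(z,t)$ with respect to
$\P^Z\otimes dt$, and hence with respect to $\P_*^Z\otimes dt$, because
$\P_*^Z\ll\P^Z$. The integrand in~\eqref{eq:risk} is therefore at least $m$
almost everywhere, and $R_*(f)\ge m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

\begin{proof}
Let $U=0$, $W=\epsilon_X$, $X=(Z,W)$, $f^0=0$ and
$Y=\epsilon_Y\sim\mathcal N(0,1)$, and let $\I=\{i_*\}$. Under both $\P$ and
$\P_*$, let $Z$ and $W$ be symmetric on the nonzero integers, with
\begin{equation*}
\P(|Z|=k)=7\cdot8^{-k},\qquad \P_*(|Z|=k)=\P(|W|=k)=2^{-k},\qquad k\ge1.
\end{equation*}
The two distributions are equivalent and have densities with respect to a
product of counting and Lebesgue measures. All variables are centered, and the
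conditional independence is trivial. Since $Y$ is symmetric and independent of
$X$, the optimal worst-case risk is $\E|Y|$.

For $\eta>0$, put $\psi(z,w)\coloneqq\eta\,3^{|w|}\,\mathbf 1\{|z|=|w|\}$. Then
\begin{equation*}
\E[\psi(X)^2]=7\eta^2\sum_{k\ge1}(9/16)^k<\infty,\qquad
R_*(\psi)-\E|Y|\le\E_*[\psi(X)]=\eta\sum_{k\ge1}(3/4)^k=3\eta.
\end{equation*}
So $\psi\in\F$ is within $3\eta$ of optimal. However,
$\E_*[\psi(X)\mid W]=\eta\,(3/2)^{|W|}$ has second moment
$\eta^2\sum_{k\ge1}(9/8)^k=\infty$.
\end{proof}

\end{document}
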